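\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{A note on the converse of Bauschke's demiclosedness theorem
for maximal monotone operators}}
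\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In a 2009 note on the splitting methods of Eckstein and Svaiter,
H.H.\ Bauschke proved that the graph of a maximal monotone operator is closed
under a mixed weak--strong convergence attached to any closed subspace. We ask
which other operators have this property. We answer the question for
superposition operators generated by a relation on $\RR^d$, $d\geq2$, whose
graph is a closed connected topological $d$-manifold, as every maximal monotone
graph is. The single subspace of gradients leaves exactly four possibilities:
the relation is maximal monotone, its negative is, its graph is affine, or its
graph is a quadric of an explicit form. The last family includes the Chaplygin
gas. The proof rests on a rigidity theorem, with no smoothness assumption, for
manifolds that contain their null segments.
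\end{abstract}

\noindent
In what follows, $\HH$ stands for a real Hilbert space, $P_C$ for the projector
onto a closed linear subspace $C$, and $\weakly$ for weak convergence. For
background on monotone operators we refer to \cite{Brezis}. Let us call
$A\colon\HH\To\HH$ \emph{demiclosed along $C$} if its graph $\gr A$ contains
the weak limit of every weakly convergent sequence $(x_n,u_n)$ in $\gr A$ such
that
\begin{equation}\label{e:mixed}
(x_n-P_Cx_n)\quad\text{and}\quad(P_Cu_n)\quad\text{converge strongly.}
\end{equation}
Bauschke's theorem \cite[Theorem~2]{B09}, applied to a translate of the graph
(see also \cite[Theorem~2.2]{B13}), states that \emph{a maximal monotone
operator is demiclosed along every $C$}. It was used in \cite{B09} to remove an
assumption from \cite{ES}. Is monotonicity needed for it? On $\RR^d$ and its
finite powers a closed graph is enough, so we pose the question for
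superposition operators on $L^2$. Of maximal monotonicity we retain only a
topological consequence of Minty's parametrization \cite{Minty}: the graph is a
closed connected $d$-manifold. The answer is Theorem~\ref{t:main}. It follows
from the geometric Theorem~\ref{t:rigid}, for which we now fix notation.

Let $Z$ be a real Hilbert space with a continuous symmetric bilinear form $b$,
and set $q(z)=b(z,z)$ and $Q(z,z')=q(z-z')$. The main example is
$Z=\HH\times\HH$ with $q(x,u)=\scal{x}{u}$. A set $G\subseteq Z$ is
\emph{null-convex} if $[z,z']\subseteq G$ whenever $z,z'\in G$ and $Q(z,z')=0$.
It is \emph{indefinite} if $Q$ takes both signs on $G\times G$. A \emph{flat}
is a nonempty convex set $F$ with $Q=0$ on $F\times F$.

We use the classical lift to a light cone. On $\widehat Z=Z\times\RR\times\RR$,
put
\[
\beta\big((z,t,s),(z',t',s')\big)=ts'+t's-2b(z,z'),
\qquad \hat z=(z,q(z),1).
\]
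Then $\beta(\hat z,\hat z')=Q(z,z')$. A vector $\xi$ is \emph{null} if
$\beta(\xi,\xi)=0$; the null vectors with positive last coordinate are the
positive multiples of the vectors $\hat z$. The map $z\mapsto\hat z$ is affine
on the affine hull of every flat, and hence so is each function $Q(y,\cdot)$.
If $G$ is null-convex and $\GG=\menge{s\hat z}{s>0,\ z\in G}$, then
\begin{equation}\label{e:add}
\xi,\xi'\in\GG\ \text{ and }\ \beta(\xi,\xi')=0
\quad\Longrightarrow\quad \xi+\xi'\in\GG.
\end{equation}
A finite-dimensional subspace $E$ of $\widehat Z$ is \emph{ruled} if $\beta|_E$
has at least two positive and at least two negative squares. We write
$\Sigma_E=\menge{z\in Z}{\hat z\in E}$. A point $z\in\Sigma_E$ is
\emph{regular} if $\beta(\hat z,\cdot)$ does not vanish identically on $E$; the
regular points form a relatively open subset $\Sigma_E^\circ$. A \emph{patch}
of dimension $m$ is a nonempty relatively open subset of $\Sigma_E^\circ$,
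where $E$ is ruled and $\dim E=m+2$.

A \emph{manifold} is a subset of $Z$ that is a topological manifold without
boundary in the norm topology. It meets all sufficiently small closed balls
about any of its points in compact sets, and it is second countable if it is
connected. Besides invariance of domain, we need two facts about a relatively
closed subset $S$ of a connected $k$-manifold $M$.
\begin{itemize}
\item[(T1)] If $S$ has dimension at most $k-2$, then $M\smallsetminus S$ is
connected \cite[Chapter~IV]{HW}.
\item[(T2)] If $S$ is homeomorphic to a closed subset $S'$ of $\RR^{k-1}$, then
$M\smallsetminus S$ has at most two components, and it is connected if
$S'\neq\RR^{k-1}$.
\end{itemize}
Fact (T2) follows from duality with coefficients in $\mathbb Z_2$
\cite[Section~6.9]{Spanier}: the reduced group
$\tilde H_0(M\smallsetminus S)$ is a quotient of
$H_1(M,M\smallsetminus S)\cong\check H_c^{k-1}(S)\cong
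H_0(\RR^{k-1},\RR^{k-1}\smallsetminus S')$.

\begin{lemma}\label{l:chart}
Let $E$ be ruled, let $m=\dim E-2$, and let $y\in\Sigma_E^\circ$. Then there
are a quadratic form $q_0$ on $\RR^m$ and a homeomorphism $\kappa$ from
$I=(-1,1)^m$ onto an arbitrarily small open neighbourhood of $y$ in
$\Sigma_E^\circ$ such that $\kappa(0)=y$ and the following hold.
\begin{itemize}
\item[\rm(i)] $Q(\kappa(v),\kappa(v'))$ is a positive multiple of $q_0(v-v')$
for all $v,v'\in I$.
\item[\rm(ii)] Each coordinate vector is a zero of $q_0$ and lies outside the
radical of $q_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $y$ is regular, there is $\eta\in E$ with $\beta(\hat y,\eta)=1$. After
subtracting a multiple of $\hat y$, we may assume that $\eta$ is null. Let
$E_0$ be the $\beta$-orthogonal complement of $\{\hat y,\eta\}$ in $E$. It has
dimension $m$, and $q_0(v)=-\tfrac12\beta(v,v)$ takes both signs on it. The
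null vectors $\xi\in E$ with $\beta(\xi,\eta)=1$ are precisely
\[
\xi(v)=\hat y+v+q_0(v)\eta\qquad(v\in E_0),
\]
and $\beta(\xi(v),\xi(v'))=q_0(v-v')$. For small $v$, the vector $\xi(v)$ is a
positive multiple of the lift of a point $\kappa(v)\in\Sigma_E^\circ$. The map
$\kappa$ is a homeomorphism between neighbourhoods of $0$ and of $y$; its
inverse sends $z$ to the $E_0$-component of $\hat z/\beta(\hat z,\eta)$.
Finally, diagonalizing $q_0$ shows that $E_0$ is spanned by the zeros of $q_0$
outside the radical. We identify $E_0$ with $\RR^m$ through a basis of
sufficiently short vectors of this kind.
\end{proof}

\begin{lemma}\label{l:first}
Let $G$ be null-convex, and let $z_1,z_2,y_1,y_2\in G$ satisfy
\[
Q(z_1,z_2)=Q(z_1,y_1)=Q(z_2,y_2)=0\quad\text{and}\quad
Q(z_1,y_2)\,Q(z_2,y_1)<0.
\]
Then $G$ contains a patch.
\end{lemma}
\begin{proof}
The form $\beta$ vanishes on each of the spaces
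$E_i=\operatorname{span}\{\hat z_i,\hat y_i\}$, and the matrix of the pairing
between $E_1$ and $E_2$ has determinant $-Q(z_1,y_2)Q(z_2,y_1)\neq0$. Thus
$E=E_1\oplus E_2$ has dimension $4$ and signature $(2,2)$. The function
\[
\beta(\hat z_1+s\hat y_1,\hat z_2+t\hat y_2)
=sQ(z_2,y_1)+tQ(z_1,y_2)+stQ(y_1,y_2)
\]
takes both signs for $s,t>0$, so it has a zero there. Hence the open cone in
$E$ formed by the combinations of $\hat z_1,\hat y_1,\hat z_2,\hat y_2$ with
positive coefficients contains a null vector. Every null vector in this cone is
a sum $\xi_1+\xi_2$, where $\xi_i\in E_i\cap\GG$ by \eqref{e:add} and
$\beta(\xi_1,\xi_2)=0$. By \eqref{e:add} again, it belongs to $\GG$. The points
whose lifts lie in the cone therefore form a patch in $G$.
\end{proof}

\begin{lemma}\label{l:raise}
Let $G$ be null-convex, let $V\subseteq G\cap\Sigma_E^\circ$ be a patch of
dimension $m=\dim E-2$, and let $y_0\in V$. Then $\Sigma_E$ contains a
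neighbourhood of $y_0$ in $G$, or $G$ contains a patch of dimension $m+1$.
\end{lemma}
\begin{proof}
Take $\kappa$ as in Lemma~\ref{l:chart}, centred at $y_0$ and with range in
$V$. By Lemma~\ref{l:chart}(ii), there is a coordinate plane on which
$q_0(\sigma,\tau)=\gamma\sigma\tau$ with $\gamma\neq0$. Using this plane, set
\[
z'=\kappa(\tfrac14,\tfrac14)\quad\text{and}\quad
J=\menge{\kappa(\tfrac12,\tau)}{|\tau|\leq\tfrac18}.
\]
Then $Q(y_0,\cdot)$ has opposite signs at the ends of the arc $J$, and
$Q(z,z')Q(y_0,z')<0$ for all $z\in J$. Consequently, for every $y\in G$ close
to $y_0$ there is $z\in J$ with
\begin{equation}\label{e:zz}
Q(y,z)=0\quad\text{and}\quad Q(z,z')\,Q(y,z')<0.
\end{equation}
Suppose that some such $y$ lies outside $\Sigma_E$. The space
$E'=E\oplus\RR\hat y$ is ruled. Put $t_0=-Q(z,z')/Q(y,z')>0$ and
$\zeta_0=\hat z'+\hat z+t_0\hat y$. By \eqref{e:zz}, $\zeta_0$ is null and
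$\beta(\zeta_0,\hat y)=Q(y,z')\neq0$. So $\zeta_0$ is a positive multiple of
the lift of a point of $\Sigma_{E'}^\circ$.

It remains to show that every null vector $\zeta=e+t\hat y$, with $e\in E$,
that is close to $\zeta_0$ belongs to $\GG$. The number
$s=\beta(e,e)/(2\beta(e,\hat z))$ is close to $1$. Hence $\xi'=e-s\hat z$ is a
null vector of $E$ close to $\hat z'$, and $\xi'\in\GG$ because $V$ is open in
$\Sigma_E$. Also $\xi=s\hat z+t\hat y\in\GG$, by \eqref{e:zz} and
\eqref{e:add}. Since $\xi$, $\xi'$ and $\zeta=\xi+\xi'$ are all null, we have
$\beta(\xi,\xi')=0$, and \eqref{e:add} gives $\zeta\in\GG$.
\end{proof}

\begin{lemma}\label{l:cont}
Let $G$ be a connected null-convex $k$-manifold that contains a patch. Then
$G\subseteq\Sigma_E$ for some ruled $E$ of dimension $k+2$. If $G$ is closed,
then $G=\Sigma_E$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:chart}, a patch of dimension $m$ is an $m$-manifold, so patches
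in $G$ have dimension at most $k$. Choose one of the largest dimension $m$, and
let $E$ be the corresponding ruled subspace. By Lemma~\ref{l:raise},
$\Sigma_E^\circ$ contains a nonempty open subset of $G$. Hence $m=k$.

The radical of $\beta|_E$ has dimension at most $k-2$, so the set
$S=\Sigma_E\smallsetminus\Sigma_E^\circ$ is empty or an affine subspace of
dimension at most $k-3$. Thus $G^\circ=G\smallsetminus S$ is dense in $G$, and
it is connected by (T1). Let $O$ be the set of points of $G^\circ$ that have a
neighbourhood in $G$ contained in $\Sigma_E$. It is nonempty and open in $G$.
By invariance of domain, it is also open in $\Sigma_E^\circ$. We claim that
\begin{equation}\label{e:prop}
\text{if $c\in G^\circ$ and $Q(c,\cdot)$ takes both signs on a connected subset
of $O$, then $c\in O$.}
\end{equation}
Indeed, if $y\in G$ is close to $c$, then $Q(y,z)=0$ for some $z\in O$. The
segment $[z,y]$ lies in $G$, so an initial part of it lies in
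$O\subseteq\Sigma_E$. The lift is affine on this segment, whence $\hat y\in E$.

Now let $y\in G^\circ$ belong to the closure of $O$. Then
$y\in\Sigma_E^\circ$. Take $\kappa$ as in Lemma~\ref{l:chart}, centred at $y$,
with range in a closed ball that meets $G$ in a compact set. The set
$I_0=\kappa^{-1}(O)$ is nonempty and open. Suppose that $v\in I_0$ and
$v'\in I\cap\overline{I_0}$ differ by a nonzero multiple of a coordinate
vector. Then $\kappa(v')\in G^\circ$. By Lemma~\ref{l:chart}(ii),
$q_0(\cdot-v')$ vanishes at $v$ with nonzero gradient, so it takes both signs
on a small ball about $v$. Hence $v'\in I_0$ by \eqref{e:prop}. It follows that
$I_0$ contains the whole intersection of $I$ with any coordinate line that
meets $I_0$. Therefore $I_0=I$ and $y\in O$. By connectedness $O=G^\circ$, and
by density $G\subseteq\Sigma_E$.

Finally, the lift identifies $\Sigma_E$ with a quadric in an affine space of
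dimension $k+1$. Because $E$ is ruled, this quadric is affinely equivalent to
the product of a Euclidean space with one of
\[
\|v\|^2-\|w\|^2=1\ \ (\dim v\geq2),\qquad
\|v\|^2=\|w\|^2\ \ (\dim v,\dim w\geq2),\qquad
t=\|v\|^2-\|w\|^2 .
\]
In each case $\Sigma_E^\circ$ is connected and dense in $\Sigma_E$. If $G$ is
closed, then $O=G\cap\Sigma_E^\circ$ is open and closed in $\Sigma_E^\circ$,
and so $G=\Sigma_E$.
\end{proof}

\begin{lemma}\label{l:exist}
Every connected, null-convex and indefinite manifold contains a patch.
\end{lemma}
\begin{proof}
Let $G$ be such a manifold, of dimension $k\geq1$, and assume that it contains
no patch. We shall find a point $x$ such that $Q(x,\cdot)$ changes sign and
vanishes only on a flat, and then show that this is impossible.

\emph{Step 1.} Let $U$ be the open set of all $x\in G$ such that $Q(x,\cdot)$
takes both signs on $G$. We show that $U\neq\varnothing$. Choose points of $G$
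with $Q(x_1,x_2)>0>Q(y,y')$. If $U$ were empty, we would have
$Q(x_i,\cdot)\geq0\geq Q(y,\cdot)$ on $G$, and hence $Q(x_i,y)=0$. The points
$x_i^t=y+t(x_i-y)$, where $0<t\leq1$, would then lie in $G$. But
$Q(x_1^t,x_2^t)=t^2Q(x_1,x_2)>0$, and $Q(x_1^t,y')<0$ for small $t$. So
$x_1^t\in U$, a contradiction.

\emph{Step 2.} Among the flats in $G$ that meet $U$, choose one, $F$, of the
largest dimension $j$; note that $0\leq j\leq k$. The set $G\cap\aff F$ is
again a flat, so we may assume that $F=G\cap\aff F$. In particular, $F$ is
closed in $G$. For $y\in G\smallsetminus F$, let $\lambda_y$ be the affine
function $Q(y,\cdot)$ on $\aff F$. It is not identically zero, since otherwise
the convex hull of $F\cup\{y\}$ would be a flat in $G$ of dimension $j+1$. We
claim that
\begin{equation}\label{e:const}
\begin{gathered}
\text{if $\lambda_y$ has a zero in the relative interior $\ri F$, then
$\lambda_{y'}$ has the same zero set}\\
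\text{for all $y'$ in the component of $y$ in $G\smallsetminus F$.}
\end{gathered}
\end{equation}
Let $\Pi$ be the zero set of $\lambda_y$, a hyperplane of $\aff F$, and let
$z_1\in\Pi\cap\ri F$. Take a segment in $F$, centred at $z_1$, along which
$\lambda_y$ strictly increases. If $y'$ is close to $y$, then $\lambda_{y'}$
strictly increases along it too, and has a zero $z_2$ on it. If $z_2\neq z_1$,
then $\lambda_{y'}(z_1)\lambda_y(z_2)<0$, and Lemma~\ref{l:first} produces a
patch. Hence $\lambda_{y'}(z_1)=0$. Applying this to $j$ affinely independent
points of $\Pi\cap\ri F$, we see that the condition $\lambda_{y'}|_\Pi=0$
defines an open subset of $G\smallsetminus F$. This subset is also closed in
$G\smallsetminus F$, which proves \eqref{e:const}.

There are only countably many components, and hence only countably many
hyperplanes in \eqref{e:const}. Since $U\cap\ri F$ is nonempty and open in
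$\aff F$, we can choose $x\in U\cap\ri F$ on none of them. Then
$G\smallsetminus F$ is the disjoint union of the nonempty open sets
\[
G_+=\menge{y\in G}{Q(x,y)>0}\quad\text{and}\quad
G_-=\menge{y\in G}{Q(x,y)<0}.
\]
Let $\Gamma\subseteq F$ be the intersection of their closures in $G$.

\emph{Step 3: the case $j=k$.} By invariance of domain, $\ri F$ is open in $G$.
We first show that $\Gamma=\varnothing$. Suppose that $c\in\Gamma$; then
$c\in F\smallsetminus\ri F$. Near $c$, the convex set $F$ agrees with its
closure and is thus the epigraph of a continuous function in suitable
coordinates. So $c$ has an open convex neighbourhood $B$ in $Z$ such that
$N=B\cap(F\smallsetminus\ri F)$ is homeomorphic to $\RR^{k-1}$. Let $M$ be the
component of $c$ in $G\cap B$. Then $N$ is closed in $M$, and
$M\smallsetminus N$ is the disjoint union of the three nonempty open sets
$M\cap\ri F$, $M\cap G_+$ and $M\cap G_-$. This contradicts (T2).

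Next, if $y\in G\smallsetminus F$, then $\lambda_y$ has no zero in $\ri F$.
Otherwise the segment from that zero to $y$ would lie in $G$, hence begin in
$\ri F$, and this would force $y\in\aff F$. In particular,
\begin{equation}\label{e:sign}
\lambda_y\geq0\ \text{ on } F\qquad\text{for all } y\in G_+.
\end{equation}
Let $W_+$ and $W_-$ be components of $G_+$ and $G_-$. If $Q(y,y')=0$ for some
$(y,y')\in W_+\times W_-$, then $Q(x,\cdot)$ is affine on
$[y,y']\subseteq G$, and its zero on this segment belongs to $\Gamma$. So $Q$
has no zero on $W_+\times W_-$. Replacing $q$ by $-q$ if necessary, which
interchanges $G_+$ and $G_-$, we may assume that $Q<0$ there. Since $G$ is
connected, $W_-$ has a boundary point $c$ in $G$, and $c\in F$. For
$y\in W_+$ we have $Q(y,c)\leq0$, and thus $Q(y,c)=0$ by \eqref{e:sign}. But
then $[y,c)\subseteq G_+$ and $c\in\Gamma$, a contradiction.

\emph{Step 4: the case $j<k$.} Now $F$ is nowhere dense in the connected space
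$G$, so $\Gamma\neq\varnothing$. Let $c\in\Gamma$, and let $B$ be an open ball
about $c$ such that $G\cap\overline B$ is compact. Let $M$ be the component of
$c$ in $G\cap B$, and put $S=F\cap B$ and $M_\pm=M\cap G_\pm$. The set $S$ is
closed in $M$ and in the open $j$-ball $B\cap\aff F$, and $M\smallsetminus S$
is the disjoint union of the nonempty open sets $M_+$ and $M_-$. By (T2), we
must have $j=k-1$ and $S=B\cap\aff F$, and both $M_+$ and $M_-$ are connected.
The boundary of either of them in $M$ is a closed subset of $S$ that separates
$M$, so by (T2) it is all of $S$. Hence $S\subseteq\Gamma$. Thus $\Gamma$ is
open and closed in $F$, and consequently $x\in\Gamma$.

We now use this construction with $c=x$. Each of $M_+$ and $M_-$ lies in one
component of $G\smallsetminus F$, and these components do not change when $B$
shrinks. By \eqref{e:const} and the choice of $x$, we may therefore take $B$ so
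small that
\begin{equation}\label{e:nozero}
Q(y,z)\neq0\qquad\text{for all } y\in M_+\cup M_-\text{ and } z\in S.
\end{equation}
If $y\in M_+$, then $Q(y,y')>0$ for $y'\in M_-$ close to $x$. If $y'\in M_-$,
then $Q(y,y')<0$ for $y\in M_+$ close to $x$. Since $M_+\times M_-$ is
connected, it contains a pair with $Q(y,y')=0$. The segment $[y,y']$ lies in
$M$ and $Q(x,\cdot)$ changes sign on it, so it meets $S$ at some point $z$.
Then $Q(y,z)=0$, contrary to \eqref{e:nozero}.
\end{proof}

\begin{theorem}\label{t:rigid}
Let $G\subseteq Z$ be a connected null-convex $k$-manifold on which $Q$ takes
both signs. Then $G$ is contained in a set $\Sigma$ that is either an affine
subspace of dimension $k$ or a quadric
\begin{equation}\label{e:quadric}
\Sigma=\menge{z\in L}{q(z)=\mu(z)},
\end{equation}
where $L$ is an affine subspace of dimension $k+1$ and $\mu\colon L\to\RR$ is
affine. If $G$ is closed, then $G=\Sigma$.
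\end{theorem}
\begin{proof}
Lemmas~\ref{l:exist} and~\ref{l:cont} give the conclusion with
$\Sigma=\Sigma_E$ and $\dim E=k+2$. The set
$E_1=\menge{(z,t)}{(z,t,1)\in E}$ is an affine subspace of dimension $k+1$, and
$\Sigma_E=\menge{z}{(z,q(z))\in E_1}$. If $E_1$ contains a line parallel to the
$t$-axis, then $\Sigma_E$ is the projection of $E_1$ to $Z$, an affine subspace
of dimension $k$. Otherwise $E_1$ is the graph of an affine function $\mu$ on
an affine subspace $L$ of dimension $k+1$, which gives \eqref{e:quadric}.
\end{proof}

\begin{theorem}\label{t:main}
Let $d\geq2$, and let $A\colon\RR^d\To\RR^d$ be an operator whose graph is a
closed connected $d$-manifold. Let $D\subseteq\RR^d$ be nonempty, open and
bounded. On $L^2(D;\RR^d)$, define $\bA$ by
$\bu\in\bA\bx\Leftrightarrow\bu(\omega)\in A\bx(\omega)$ for almost all
$\omega\in D$, and set $\bC=\menge{\nabla v}{v\in H_0^1(D)}$. Then the
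following are equivalent.
\begin{itemize}
\item[\rm(i)] $\bA$ is demiclosed along $\bC$.
\item[\rm(ii)] $\gr A$ is null-convex for $q(x,u)=\scal xu$.
\item[\rm(iii)] At least one of the following holds:
\begin{itemize}
\item[\rm(a)] $A$ is maximal monotone;
\item[\rm(b)] $-A$ is maximal monotone;
\item[\rm(c)] $\gr A$ is an affine subspace;
\item[\rm(d)] $\gr A=\menge{(x,u)\in L}{\scal{x-\bar x}{u-\bar u}=\gamma}$ for
some affine subspace $L$ of dimension $d+1$, some $\bar x,\bar u\in\RR^d$, and
some $\gamma\in\RR$.
\end{itemize}
\end{itemize}
Moreover, $\bA$ is demiclosed along every closed subspace of $L^2(D;\RR^d)$ if
and only if {\rm(a)}, {\rm(b)} or {\rm(c)} holds.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Suppose that $(x+e,u+f)$ and $(x-e,u-f)$ lie in $\gr A$
and that $\scal ef=0$. Since $d\geq2$, there is a unit vector $\nu\perp f$ with
$e\in\RR\nu$. Let $\chi\colon\RR\to\{-1,1\}$ alternate between its two values
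on consecutive unit intervals, and set
$\chi_n(\omega)=\chi(n\scal\nu\omega)$. Then
$(\bx_n,\bu_n)=(x+\chi_ne,u+\chi_nf)$ lies in $\gr\bA$ and converges weakly to
the constant $(x,u)$. Each $\bu_n$ is divergence free, so $P_\bC\bu_n=0$.
Furthermore, $\chi_ne=\nabla v_n$ for Lipschitz functions $v_n$ that tend to
$0$ uniformly. For every $\varphi\in C_c^\infty(D)$,
\[
\limsup_n\|\chi_ne-\nabla(\varphi v_n)\|_{L^2}
\leq\|e\|\,\|1-\varphi\|_{L^2}.
\]
So the distance from $\chi_ne$ to $\bC$ tends to $0$, and \eqref{e:mixed}
holds. Hence the midpoint $(x,u)$ lies in $\gr A$. Repeated bisection and the
closedness of $\gr A$ yield (ii).

(ii)$\Rightarrow$(iii): If $A$ is monotone, then $(x,u)\mapsto x+u$ does not
decrease distances on $\gr A$. Its range is therefore closed, and it is open by
invariance of domain. Thus $A+\Id$ is onto and $A$ is maximal monotone. The
same argument applies to $-A$. In the remaining case $\gr A$ is indefinite, and
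Theorem~\ref{t:rigid} gives (c) or \eqref{e:quadric}. Extending $\mu$ to
$\RR^d\times\RR^d$ and completing the product turns \eqref{e:quadric} into (d).

(iii)$\Rightarrow$(i): In cases (a) and (b), $\bA$ or $-\bA$ is maximal
monotone \cite[Exemple~2.3.3]{Brezis}, and Bauschke's theorem applies. In case
(c), $\gr\bA$ is weakly closed. So in these three cases $\bA$ is demiclosed
along every closed subspace. In case (d), let $(\bx_n,\bu_n)\in\gr\bA$ converge
weakly to $(\bx,\bu)$ and satisfy \eqref{e:mixed} for $\bC$. Clearly
$(\bx,\bu)$ takes its values in $L$ almost everywhere. Write
$P_\bC(\bx_n-\bx)=\nabla v_n$ and $\mathbf w_n=\bu_n-\bu$. Then $v_n\weakly0$
in $H_0^1(D)$, while $\bx_n-\bx-\nabla v_n\to0$ and $P_\bC\mathbf w_n\to0$. For
$\varphi\in C_c^\infty(D)$, Rellich's theorem gives
\[
\int_D\varphi\scal{\nabla v_n}{\mathbf w_n}
=\int_D\scal{\nabla(\varphi v_n)}{P_\bC\mathbf w_n}
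-\int_Dv_n\scal{\nabla\varphi}{\mathbf w_n}\to0 .
\]
Hence $\gamma=\scal{\bx_n-\bar x}{\bu_n-\bar u}\to
\scal{\bx-\bar x}{\bu-\bar u}$ in the sense of distributions, and so
$(\bx,\bu)\in\gr\bA$.

Finally, suppose that $\bA$ is demiclosed along every closed subspace and that
neither (a) nor (b) holds. Then $\gr A$ is null-convex and, as shown above,
indefinite. We prove that it is convex. Let
$(x_1,u_1)\pm(e_1,f_1)\in\gr A$; we must show that $(x_1,u_1)\in\gr A$, and we
may assume that $\scal{e_1}{f_1}\neq0$. Choose
$(x_2,u_2)\pm(e_2,f_2)\in\gr A$ with $\scal{e_2}{f_2}$ of the opposite sign,
and split $D$ into sets $D_1,D_2$ of positive measure such that
\[
|D_1|\scal{e_1}{f_1}+|D_2|\scal{e_2}{f_2}=0 .
\]
Let $(\bx,\bu,\mathbf e,\mathbf f)$ equal $(x_i,u_i,e_i,f_i)$ on $D_i$. Let
$r_n\colon D\to\{-1,1\}$ be Rademacher functions that are pairwise orthogonal
on each $D_i$. Then $r_n\mathbf e\perp r_l\mathbf f$ for all $n$ and $l$. The
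sequence $(\bx+r_n\mathbf e,\bu+r_n\mathbf f)$ lies in $\gr\bA$, converges
weakly to $(\bx,\bu)$, and satisfies \eqref{e:mixed} for the closed span of the
functions $r_n\mathbf e$. Hence $(x_1,u_1)\in\gr A$. A closed convex set that
is a manifold without boundary is an affine subspace, so (c) holds.
\end{proof}

\begin{corollary}\label{c:entire}
Let $T\colon\HH\to\HH$ be continuous.
\begin{itemize}
\item[\rm(i)] If $T$ is affine on $[x,y]$ whenever $\scal{x-y}{Tx-Ty}=0$, then
$T$ is monotone, or $-T$ is monotone, or $T$ is affine.
\item[\rm(ii)] If $T$ is affine on $[x,y]$ whenever $\|Tx-Ty\|=\|x-y\|$, then
$T$ is nonexpansive, or $\|Tx-Ty\|\geq\|x-y\|$ for all $x$ and $y$, or $T$ is
affine.
\end{itemize}
In particular, if the operator $A$ in Theorem~\ref{t:main}, or its resolvent
$J_A=(A+\Id)^{-1}$, is a continuous map defined on all of $\RR^d$, then $\bA$
is demiclosed along every closed subspace as soon as it is demiclosed along
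$\bC$.
\end{corollary}
\begin{proof}
Let $Z=\HH\times\HH$, with $q(x,u)=\scal xu$ in (i) and
$q(x,u)=\|x\|^2-\|u\|^2$ in (ii). Suppose that the conclusion fails. Then there
is a finite-dimensional subspace $X$ of $\HH$ such that $T|_X$ is not affine
and has an indefinite graph. This graph is a closed connected null-convex
manifold. By Theorem~\ref{t:rigid}, it equals a quadric \eqref{e:quadric}. Here
$L$ must be the affine hull of the graph, so
\[
L=\menge{(x,\Lambda x+\tau w)}{x\in X,\ \tau\in\RR}
\]
for some affine $\Lambda\colon X\to\HH$ and some $w\neq0$. For each $x\in X$,
the equation $q=\mu$ has exactly one solution $\tau$.

In case (ii), this equation is quadratic in $\tau$. The leading coefficient is
$-\|w\|^2$ and the coefficient of $\tau$ is affine in $x$. Its double root is
then an affine function of $x$, so $T|_X$ is affine, a contradiction.

In case (i), the equation has degree at most one in $\tau$, and the coefficient
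of $\tau$ is $\scal xw$ plus a constant. This coefficient can never vanish, so
$w\perp X$. Now repeat the argument with $X'=X+\RR w$. The new affine hull
contains $L$, so it has the same vertical direction $w$. Thus $w\perp X'$,
which is absurd.

For the last assertion, apply (i) to $A$ or (ii) to $2J_A-\Id$, and use
Theorem~\ref{t:main}. In the second case, note that the linear bijection
$(x,u)\mapsto(x+u,x-u)$ carries $\gr A$ onto $\gr(2J_A-\Id)$ and that
$4\scal xu=\|x+u\|^2-\|x-u\|^2$.
\end{proof}

\begin{remark}
Case (d) of Theorem~\ref{t:main} does not reduce to the other three. For $d=2$,
take
\[
\gr A=\menge{(x,u)}{u_1=x_1,\ \scal xu=1},
\]
which is the one-sheeted hyperboloid $x_1^2+x_2u_2=1$. It is indefinite and not
affine. So $\bA$ is demiclosed along $\bC$, but not along every subspace. For
$x_2\neq0$ we have $Ax=(x_1,(1-x_1^2)/x_2)$. With $\rho=\partial_2v$ and
$m=-\partial_1v$, the equation $\operatorname{div}A(\nabla v)=0$ becomes
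\[
\partial_1\rho+\partial_2m=0,\qquad
\partial_1m+\partial_2\Big(\frac{m^2}{\rho}-\frac1\rho\Big)=0,
\]
the system of the one-dimensional Chaplygin gas. The good behaviour of this and
related linearly degenerate systems under weak limits is known; see, e.g.,
\cite{Brenier}. Theorem~\ref{t:main} shows that the quadrics in (d) are the
only exceptions to the monotone and affine cases.
\end{remark}

\begin{remark}
The manifold hypothesis cannot be weakened to connectedness. The set
\[
\menge{(x,u)}{x_1\geq0,\ u_2=\cdots=u_d=0,\ \scal xu=0}
\]
is a closed connected union of three $d$-dimensional half-spaces. The argument
for case (d) shows that it satisfies (i), yet it is of none of the forms
(a)--(d). The restriction $d\geq2$ is needed as well. If $D$ is an interval,
then $\bC$ has codimension one and \eqref{e:mixed} forces $(\bu_n)$ to converge
strongly. The parabola $x=u^2$ then satisfies (i) but not (ii).
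\end{remark}

\begin{remark}
The easy implications in Theorem~\ref{t:main} use known ideas. The implication
(i)$\Rightarrow$(ii) is Tartar's necessary condition for weak closedness
\cite{Tartar}. The implication (iii)$\Rightarrow$(i) combines Bauschke's
theorem with the div--curl lemma of Murat and Tartar \cite{Murat,Tartar}. What
is new, to our knowledge, is Theorem~\ref{t:rigid}, and with it the implication
(ii)$\Rightarrow$(iii) and the sufficiency of Tartar's condition for these
graphs. The closest earlier results known to us are the following.

Boccardo and Dacorogna \cite{BD} showed that pseudomonotonicity of a scalar
operator in divergence form forces monotonicity in the gradient. That
hypothesis is a one-sided inequality, whereas demiclosedness prescribes no sign
and admits the further cases (b)--(d). \v Sver\'ak \cite{Sverak} proved that
$\det(X-Y)$ has a constant sign on a connected set of $2\times2$ matrices
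without rank-one connections. In our terms, this is the case $d=2$ with no null
segments at all; Theorem~\ref{t:rigid} allows null segments, for manifolds.
Finally, a smooth timelike submanifold that contains its null geodesics is
totally umbilic \cite[Proposition~3]{Perlick}, and nondegenerate totally
umbilic submanifolds of a pseudo-Euclidean space are pieces of planes or
quadrics \cite{AKK}, \cite[p.~117]{ONeill}. Those arguments use the second
fundamental form and a nondegenerate induced metric. Theorem~\ref{t:rigid}
assumes neither differentiability nor nondegeneracy, and the two signs of $Q$
need only occur on two pairs of points, which may be far apart.
\end{remark}

\end{document}
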